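# Exact learning-rate thresholds for overrelaxation backpropagation on functional data

Claude

*Autonomous unpublished manuscript*

MOS subject classification: 68T05; 46C05; 62L20

This paper determines the learning rates for which the Hilbert parallel overrelaxation backpropagation (HPORBP) algorithm is stable. For a linear neuron, a fixed number of samples and nonincreasing rates $\alpha_k$, the worst-case amplification of a change in the initial weights is exponential in $\sup_k k\alpha_k^3$, whereas ordinary backpropagation never amplifies it. On independent samples, overrelaxation learns every functional linear model with inputs in the unit ball if and only if $\sum\alpha_k=\infty$ and $\alpha_k=O((\log k/k)^{1/3})$. For convergence of the weights on exact data, and for learning misspecified models, the threshold is $\alpha_k=O(k^{-1/3})$. Both thresholds admit rates that are not cube-summable. The instability is also exhibited in two-layer logistic networks.

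**Keywords:** functional data; feedforward neural network; overrelaxation; learning rate; stability

## 1. Introduction

Backpropagation computes all partial derivatives of a sample error before it changes any weight. Overrelaxation backpropagation changes one weight at a time and uses the new value at once. De Leone, Capparuccia and Merelli [1] introduced this variant, and Zhao [2] extended it to Hilbert feedforward neural networks (HFNNs) as the HPORBP algorithm. Their convergence proofs rest on the perturbation theory of Mangasarian and Solodov [3], which uses square-summable rates. Xu and Yin [4] studied the stochastic version, called the block stochastic gradient method. For convex problems they allow $\alpha_k=\alpha_1k^{-1/2}$, assuming that the iterates are bounded in mean square.

However, these theorems do not show what overrelaxation does to stability. The experiments in [2] find HPORBP less sensitive to the initial weights than Hilbert backpropagation (HBP), and [4] names larger step sizes as an advantage of sequential updates. Ordinary online gradient descent for least squares in a Hilbert space is consistent with $\alpha_k=\alpha_1k^{-\gamma}$ for every $0<\gamma<1$ and small $\alpha_1$, as shown by Ying and Pontil [5]. It is therefore natural to ask whether overrelaxation is at least as stable, and if not, exactly which rates it tolerates.

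We answer this question for a linear neuron. If the rates are nonincreasing, at most $1/2$, and have infinite sum, then:

- the dependence on the initial weights is bounded uniformly over data sets of a given size if and only if $\alpha_k=O(k^{-1/3})$ (Theorem 3.5);
- every functional linear model is learned if and only if $\alpha_k=O((\log k/k)^{1/3})$ (Theorem 3.6);
- the weights converge for all exact data if and only if $\alpha_k=O(k^{-1/3})$, and the same condition characterizes learning under misspecification (Theorem 3.7).

It is known that a perturbed update direction can destabilize a least squares iteration. This happens for signed-regressor filters [6] and for reconstruction with a mismatched adjoint [7, 8]. Divergent Gauss–Seidel schemes that use one equation for each coordinate update appear in [9]. Here the mismatch is created by the algorithm and vanishes with the rate, which produces the thresholds.

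The exponent $1/3$ has also appeared in sufficient conditions, namely $\sum\alpha_k^3<\infty$ for reshuffling methods [10] and $\gamma>1/3$ for online gradient descent with smooth convex losses [11]. Both exclude $\alpha_k=\alpha_1k^{-1/3}$. To reach and pass this rate we prove a perturbation bound that needs neither summability nor smallness (Lemma 3.1). Its form was suggested by Carleman's resolvent bound for Hilbert–Schmidt operators [12], which the proof does not use.

Section 2 describes the data and the algorithm. Section 3 proves the three theorems. Section 4 gives an example for the two-layer network used in the experiments of [2], and Section 5 concludes.

## 2. Hilbert parallel overrelaxation backpropagation algorithm

### 2.1. Networks and functional data

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2[0,1]$, and let $n\ge2$. A *linear neuron* is the one-layer HFNN
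$$O_w(\xi)=\langle w,\xi\rangle=\sum_{j=1}^n\langle w_j,\xi_j\rangle,\qquad w,\xi\in\mathcal H^n .$$
Inputs are normalized by $\|\xi\|\le1$. We write $u\otimes x$ for the operator $v\mapsto\langle v,x\rangle u$.

**Definition 2.1**
A *data law* is the distribution of a pair $(\xi,\eta)$ with $\|\xi\|\le1$ and
$$\eta=\langle w^*,\xi\rangle+\nu,\qquad \mathbb E[\nu\xi]=0,\qquad \sigma^2:=\mathbb E\nu^2<\infty$$
for some $w^*\in\mathcal H^n$. It is a *linear model* if $\mathbb E[\nu\mid\xi]=0$, and it is *exact* if $\nu=0$. The excess error of $w$ is $R(w)=\mathbb E\langle w-w^*,\xi\rangle^2$.

A general data law thus allows nonlinear targets, provided that a best linear predictor exists.

### 2.2. The algorithm

A *sweep* with rate $\alpha$ on the sample $(\xi,\eta)$ performs
$$w_j\leftarrow w_j-\alpha\,\frac{\partial}{\partial w_j}\tfrac12\big(O_w(\xi)-\eta\big)^2$$
for each block $w_j$ in turn, always at the current $w$. This is the inner loop of [2, Algorithm 3.1], the form of HPORBP whose convergence is proved there. HBP updates all blocks simultaneously.

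Except in Section 4, we assume $\frac12\ge\alpha_1\ge\alpha_2\ge\dots>0$. The initial weight $w^0$ is deterministic.

**Algorithm 2.2**

- *Parallel form* [2]. Partition $p$ samples into classes $J_1,\dots,J_T$. In epoch $k$, processor $l$ starts from $w^{k-1}$ and sweeps each sample of $J_l$ in order, with rate $\alpha_k$. Then $w^k$ is the average of the results with weights $|J_l|/p$.
- *Online form* [4]. Obtain $w^k$ from $w^{k-1}$ by one sweep with rate $\alpha_k$ on a new independent sample from a data law.

**Lemma 2.3**
For a linear neuron, a sweep is the map
$$w\mapsto w-\alpha(\langle w,\xi\rangle-\eta)\,u_\alpha(\xi),\qquad u_\alpha(\xi)_j=\xi_j\prod_{i<j}(1-\alpha\|\xi_i\|^2).\tag{2.1}$$
If $\|\xi\|\le1$ and $\alpha\le1$, then $\|u_\alpha(\xi)\|\le1$, $\|u_\alpha(\xi)-\xi\|\le\alpha$, and
$$u_\alpha(\xi)=\xi+\sum_{m=1}^{n-1}\alpha^my_m(\xi),\qquad\|y_m(\xi)\|\le1/m!.\tag{2.2}$$

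*Proof*
Updating block $i$ multiplies the residual by $1-\alpha\|\xi_i\|^2$, which gives (2.1). The product in (2.1) lies in $[1-\alpha,1]$. Up to sign, its coefficient of $\alpha^m$ is an elementary symmetric function of nonnegative numbers with sum at most $1$, so it is at most $1/m!$. □

**Remark 2.4**
Suppose that a $C^2$ network with scalar output fits a sample exactly at $w^*$, and let $x=\nabla_wO_{w^*}(\xi)$. The update of block $j$ has derivative $v_j\leftarrow v_j-\alpha\langle v,x\rangle x_j$ at $w^*$. Hence the sweep has derivative $I-\alpha u_\alpha(x)\otimes x$. The linear neuron therefore describes every such network to first order at a zero-error weight.

## 3. Stability and convergence of the algorithm

### 3.1. Perturbation lemmas

Let $A$ be a compact self-adjoint operator with $0\le A\le I$, orthonormal eigenbasis $(g_j)$ and eigenvalues $(\lambda_j)$. Let $B_1,B_2,\dots$ be bounded operators with
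$$\|B_kg_j\|\le z_j\sqrt{\lambda_j},\qquad z^2:=\sum_jz_j^2<\infty,\tag{3.1}$$
where $z_j=0$ if $\lambda_j=0$. By the Cauchy–Schwarz inequality, $\|B_kv\|\le z\|A^{1/2}v\|$. Put
$$M_k=I-\alpha_kA+\alpha_k^2B_k,\qquad\Phi_{N,k}=M_N\cdots M_{k+1},\qquad\Pi_{N,k}=\prod_{l=k+1}^N(I-\alpha_lA),$$
$$\tau_k=\sum_{l\le k}\alpha_l,\qquad\kappa_N=\max_{l\le N}\alpha_l^2\tau_l,\qquad\omega(r)=\sum_jz_j^2\frac r{r+\lambda_j}.$$
The function $\omega$ increases from $\omega(0+)=0$ to $z^2$.

**Lemma 3.1**
Let $\kappa\ge\kappa_N$, and define
$$G(\tau)=\int_0^\infty\exp\big(-r+44\kappa\,\omega(r/\tau)\big)\,dr,\qquad G(0)=e^{44\kappa z^2}.$$
Then $G$ is nonincreasing, $G(\infty)=1$, and for $0\le k\le N$,
$$\|\Phi_{N,k}-\Pi_{N,k}\|^2\le G(\tau_k)\big(G(\tau_k)-1\big),\qquad\|\Phi_{N,k}\|\le2G(\tau_k).\tag{3.2}$$

*Proof*
The first two assertions follow from the properties of $\omega$. Let $H(t)=\sum_jz_j^2\lambda_je^{-\lambda_jt}$, so that $\omega'(r)=\int_0^\infty tH(t)e^{-rt}dt$. Integrating $G(\tau)=\tau\int_0^\infty e^{-\tau r+44\kappa\omega(r)}dr$ by parts and applying Tonelli's theorem gives
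$$G(\tau)-1=44\kappa\int_0^\infty H(t)\,\frac t{\tau+t}\,G(\tau+t)\,dt.\tag{3.3}$$
This extends to $\tau=0$ by monotone convergence.

We prove (3.2) by downward induction on $k$, the case $k=N$ being trivial. Write $\tau=\tau_k$. Telescoping gives
$$\Phi_{N,k}-\Pi_{N,k}=\sum_{l=k+1}^N\alpha_l^2\,\Phi_{N,l}B_l\Pi_{l-1,k}.$$
For $s\in(\tau_{l-1},\tau_l)$ we have $\alpha_l\le\sqrt{\kappa/s}$ and, by induction, $\|\Phi_{N,l}\|\le2G(s)$. Also, $\Pi_{l-1,k}$ multiplies $g_j$ by a positive number not exceeding $e^{1/2}e^{-\lambda_j(s-\tau)}$. Hence
$$\|(\Phi_{N,k}-\Pi_{N,k})g_j\|\le2\sqrt{e\kappa}\,z_j\sqrt{\lambda_j}\,I_j,\qquad I_j=\int_\tau^\infty\frac{e^{-\lambda_j(s-\tau)}}{\sqrt s}G(s)\,ds.$$
Write $I_j^2$ as twice an integral over $\tau<s'<s$. The integral in $s'$ is at most $2G(\tau)(\sqrt s-\sqrt\tau)\le2G(\tau)(s-\tau)/\sqrt s$. Therefore
$$I_j^2\le4G(\tau)\int_0^\infty e^{-\lambda_jt}\frac t{\tau+t}\,G(\tau+t)\,dt.$$
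Sum over $j$ and use (3.3) and $16e<44$. This proves the first inequality of (3.2), even in Hilbert–Schmidt norm. The second follows because $\|\Pi_{N,k}\|\le1\le G(\tau)$. □

**Lemma 3.2**
Let $\Gamma_N=\max_{0\le k\le l\le N}\|\Phi_{l,k}\|$. There is a constant $C_z$, depending only on $z$, such that
$$\|A^{1/2}\Phi_{N,k}\|^2\le\frac{D_N}{1+\tau_N-\tau_k},\qquad D_N:=C_z(1+\kappa_N)\Gamma_N^2.\tag{3.4}$$

*Proof*
Put $q(v)=\langle Av,v\rangle$, and write $\alpha=\alpha_l$. Then
$$\begin{aligned}\|M_lv\|^2&\le\|v\|^2-\tfrac32\alpha q(v)+2\alpha^2z\|v\|\sqrt{q(v)}+\alpha^4z^2\|v\|^2\\&\le(1+3z^2\alpha^3)\|v\|^2-\alpha q(v).\end{aligned}\tag{3.5}$$
With $\Delta=-Av+\alpha B_lv$, we also have
$$\begin{aligned}q(M_lv)&\le q(v)+2\alpha\langle Av,\Delta\rangle+\alpha\|\Delta\|^2\\&\le q(v)+\alpha\|Av+\Delta\|^2\le(1+z^2\alpha^3)q(v).\end{aligned}\tag{3.6}$$
Let $\|v\|=1$ and $q_l=q(\Phi_{l,k}v)$. Take the least $m\ge k$ with $\sum_{m<l\le N}\alpha_l^3\le1$. By (3.6) and then (3.5),
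$$(\tau_N-\tau_m)q_N\le e^{z^2}\sum_{m<l\le N}\alpha_lq_{l-1}\le e^{z^2}(1+3z^2)\Gamma_N^2.$$
If $m>k$, then $\frac78\le\sum_{m<l\le N}\alpha_l^3\le\kappa_N(\tau_N-\tau_m)/\tau_m$. So whether or not $m=k$, we have $\tau_N-\tau_k\le(1+2\kappa_N)(\tau_N-\tau_m)$. Together with $q_N\le\Gamma_N^2$, this proves (3.4). □

**Lemma 3.3**

1. If $\alpha_k=O(k^{-1/3})$, then $\kappa_N$, $\Gamma_N$ and $D_N$ are bounded.
2. If $\alpha_k=O((\log k/k)^{1/3})$ and $\tau_N\to\infty$, then $\kappa_N=O(\log\tau_N)$ and $D_N\le\tau_N^{o(1)}$.

*Proof*
If $k\alpha_k^3\le K$ for $k\le N$, then $\tau_k\le\frac32K^{1/3}k^{2/3}$ and $\kappa_N\le\frac32K$. Lemma 3.1 gives
$$\Gamma_N\le2e^{66Kz^2},\tag{3.7}$$
which proves (1).

In case (2), summation gives $\alpha_k^2\tau_k=O(\log k)$. This is $O(\log\tau_k)$ for those $k$ with $\tau_k\ge\sqrt k$. For the other $k$, we have $\alpha_k^2\tau_k\le\alpha_k^2\sqrt k=O(1)$. Thus $\kappa_l\le c\log(2+\tau_l)$ for all $l$ and some constant $c$.

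Put $\kappa=c\log(2+\tau_N)$, which tends to infinity. Splitting the integral defining $G$ at $r=44\kappa z^2$ gives, for $\tau\ge\kappa^2$,
$$G(\tau)\le1+\exp\big(44\kappa\,\omega(44z^2/\kappa)\big)=e^{o(\kappa)}.$$
Let $m$ be the first index with $\tau_m\ge\kappa^2$. Then $\|\Phi_{l,k}\|\le e^{o(\kappa)}$ for $m\le k\le l\le N$. Moreover,
$$\Gamma_m\le2e^{44z^2\kappa_m}\le2(3+\kappa^2)^{44cz^2}.$$
Factoring each remaining product at $m$ gives $\Gamma_N\le e^{o(\kappa)}=\tau_N^{o(1)}$. □

### 3.2. Two nearly parallel samples

By (2.1), a sweep turns a long input further than a short one. It can therefore reverse the orientation of two nearly parallel inputs. The next lemma measures the resulting instability.

Fix a unit vector $h\in\mathcal H$, and identify $(s,t)\in\mathbb R^2$ with $(sh,th,0,\dots,0)$. For $0<\varepsilon\le1/32$, let
$$x=\tfrac12(1,1+\varepsilon),\qquad x'=\tfrac14(1,1).\tag{3.8}$$
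For $v=(-a,b)$, define
$$r=2\langle v,x\rangle=(1+\varepsilon)b-a,\qquad r'=-4\langle v,x'\rangle=a-b,\qquad L_\alpha=b+(1-\alpha/8)a.$$
Let $\mathcal C$ be the convex cone on which $r,r'\ge0$. It contains $(-1,1)$. On $\mathcal C$ we have $r+r'=\varepsilon b$ and $0\le b\le a\le2b$. Hence $L_\alpha$ does not decrease when $\alpha$ decreases, and
$$r+r'\ge\varepsilon L_\alpha/3,\qquad L_\alpha\le\sqrt2\,\|v\|.\tag{3.9}$$

**Lemma 3.4**
Let $16\varepsilon\le\alpha\le\frac12$, let both targets be $0$, and let $v\in\mathcal C$. A sweep on $x$ keeps $v$ in $\mathcal C$, does not decrease $r'$, and increases $L_\alpha$ by at least $\alpha^2r/256$. The same holds for $x'$ with $r$ and $r'$ interchanged.

*Proof*
Put $s=(1+\varepsilon)(1-\alpha/4)$. The sweep on $x$ adds $\alpha r/4$ to $a$ and subtracts $\alpha rs/4$ from $b$. So $r'$ does not decrease, and $r$ is multiplied by $1-\alpha(1+(1+\varepsilon)s)/4>0$. The increase of $L_\alpha$ is
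$$\frac{\alpha r}4\Big(1-\frac\alpha8-s\Big)\ge\frac{\alpha r}4\Big(\frac\alpha8-\varepsilon\Big)\ge\frac{\alpha^2r}{64}.$$
Put $s'=1-\alpha/16$. The sweep on $x'$ subtracts $\alpha r'/16$ from $a$ and adds $\alpha r's'/16$ to $b$. So $r$ does not decrease, and $r'$ is multiplied by $1-\alpha(1+s')/16>0$. The increase of $L_\alpha$ is $\alpha^2r'/256$. □

### 3.3. Dependence on the initial weights

Fix $p\ge2$ and any partition in the parallel form of Algorithm 2.2. Let $\Lambda_N$ be the supremum of the Lipschitz constant of $w^0\mapsto w^k$ over all $k\le N$ and all sets of $p$ samples. For HBP the corresponding number is $1$, since $\|I-\alpha\,\xi\otimes\xi\|\le1$.

**Theorem 3.5**
Let $K_N=\max_{k\le N}k\alpha_k^3$. For the HPORBP algorithm,
$$\tfrac12\exp\Big(\frac{K_N}{13000\,p}\Big)\le\Lambda_N\le2\exp\big(268\,p^4K_N\big).$$
In particular, $\sup_N\Lambda_N<\infty$ if and only if $\alpha_k=O(k^{-1/3})$.

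*Proof*
*Upper bound.* Let $K=K_N$ and $k_0=\lfloor8p^3K\rfloor$. Every epoch has Lipschitz constant at most $e^{p/2}$, so the first $k_0$ epochs contribute at most $e^{4p^4K}$. In a later epoch $k\le N$ with rate $\alpha$, we have $\beta:=p\alpha\le\frac12$.

Let $Q_\mu=I-\alpha u_\alpha(\xi^{(\mu)})\otimes\xi^{(\mu)}$. For a processor whose samples are numbered $1,\dots,m$, telescoping gives
$$Q_m\cdots Q_1=I-\alpha\sum_\mu\tilde u_\mu\otimes\xi^{(\mu)},\qquad\tilde u_\mu=Q_m\cdots Q_{\mu+1}u_\alpha(\xi^{(\mu)}).$$
By Lemma 2.3, $\|\tilde u_\mu-\xi^{(\mu)}\|\le(1+\alpha)^p-1\le2\beta$.

Put $c_\mu=|J_l|/p$ for $\mu\in J_l$, and $A=p^{-1}\sum_{\mu=1}^pc_\mu\,\xi^{(\mu)}\otimes\xi^{(\mu)}$. The linear part of the epoch is then $I-\beta A+\beta^2B$, where
$$\|Bv\|\le\frac2p\sum_\mu c_\mu|\langle v,\xi^{(\mu)}\rangle|\le2\|A^{1/2}v\|.$$
Since $A$ has rank at most $p$, condition (3.1) holds with $z^2\le4p$. The rates $\beta_i=p\alpha_{k_0+i}$ satisfy $i\beta_i^3\le p^3K$. By (3.7), these epochs together contribute at most $2e^{264p^4K}$.

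*Lower bound.* Fix $k\le N$. Take the inputs (3.8) with $\varepsilon=\alpha_k/16$, let all other inputs and all targets be zero, and start at $w^0=(-1,1)$. By Lemma 3.4 and convexity, $w^i\in\mathcal C$ for $i\le k$.

Whether or not $x$ and $x'$ share a processor, epoch $i$ increases $L_{\alpha_i}$ by at least $\alpha_i^2(r+r')/(256p)$. By (3.9),
$$L_{\alpha_k}(w^k)\ge\Big(1+\frac{\alpha_k^3}{12288p}\Big)^k\ge\exp\Big(\frac{k\alpha_k^3}{13000p}\Big).$$
The weight $0$ is a fixed point, and $\|w^k\|/\|w^0\|\ge L_{\alpha_k}(w^k)/2$. Maximize over $k$. □

### 3.4. Learning from independent samples

We now consider the online form. Put $v_k=w^k-w^*$, $A=\mathbb E[\xi\otimes\xi]$ and $R_k=\mathbb ER(w^k)=\mathbb E\|A^{1/2}v_k\|^2$. The letters $c,C$ denote positive constants that do not depend on the indices.

**Theorem 3.6**
We have $R_N\to0$ for every linear model if and only if
$$\sum_k\alpha_k=\infty\qquad\text{and}\qquad\alpha_k=O\big((\log k/k)^{1/3}\big).\tag{3.10}$$
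If the second condition fails, there is an exact data law for which $\limsup_NR(w^N)=\infty$ almost surely.

*Proof*
*Sufficiency.* For any data law, Lemma 2.3 gives
$$v_k=M_kv_{k-1}+\alpha_k^2d_k+\alpha_k\zeta_k,\tag{3.11}$$
where $M_k=I-\alpha_kA+\alpha_k^2B_k$ and
$$B_kv=-\sum_m\alpha_k^{m-1}\mathbb E[\langle v,\xi\rangle y_m(\xi)],\qquad d_k=\sum_m\alpha_k^{m-1}\mathbb E[\nu\,y_m(\xi)].$$
The $\zeta_k$ are martingale differences with $\mathbb E\|\zeta_k\|^2\le R_{k-1}+\sigma^2$.

The operator $A$ has trace at most $1$. For $\lambda_j>0$, the random variables $\psi_j=\langle g_j,\xi\rangle/\sqrt{\lambda_j}$ are orthonormal. Bessel's inequality, applied to each coordinate of $y_m$, gives $\sum_j\|\mathbb E[\psi_jy_m]\|^2\le(m!)^{-2}$. Thus (3.1) holds with $z_j=\sum_m\|\mathbb E[\psi_jy_m]\|$, and $z\le e-1$ by Minkowski's inequality.

Orthogonality of martingale differences and Lemma 3.2 now give
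$$R_N\le\|A^{1/2}\mathbb Ev_N\|^2+D_N\sum_{k\le N}\frac{\alpha_k^2(R_{k-1}+\sigma^2)}{1+\tau_N-\tau_k}.\tag{3.12}$$
For $\beta\in\{0,\frac14\}$, comparison with an integral gives
$$\sum_{k\le N}\frac{\alpha_k^2\tau_k^{-\beta}}{1+\tau_N-\tau_k}\le\frac32\sqrt{\kappa_N}\int_0^{\tau_N}\frac{s^{-1/2-\beta}\,ds}{1+\tau_N-s}\le C\sqrt{\kappa_N}\,\frac{\log(2+\tau_N)}{\tau_N^{1/2+\beta}}.\tag{3.13}$$
In a linear model $d_k=0$, so the first term of (3.12) is at most $D_N\|v_0\|^2/(1+\tau_N)$. Under (3.10), Lemma 3.3 yields
$$R_N\le\tau_N^{-1/2+o(1)}\Big(1+\max_{k<N}R_k\Big).$$
Hence $(R_N)$ is bounded, and then $R_N\le\tau_N^{-1/2+o(1)}\to0$.

*Necessity.* If $\sum\alpha_k<\infty$, take the exact law with the single input $(h,0,\dots,0)$ and a nonzero initial residual. The residual is multiplied in the limit by $\prod(1-\alpha_k)>0$, so $R_N\not\to0$.

For the second condition, take orthonormal $h_1,h_2,\dots\in\mathcal H$ and integers $N_m\ge4^m$. In the plane defined by $h_m$, place the two inputs (3.8) with $\varepsilon_m=\alpha_{N_m}/16$, each with probability $\pi_m=2^{-m-1}$. Let $\nu=0$, and choose $w^*$ so that $v_0$ has component $2^{-m}(-1,1)$ in the $m$th plane.

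This component changes only when one of its own inputs is drawn. Until time $N_m$ it stays in the corresponding cone, and its value of $L_{\alpha_k}$ is nondecreasing in $k$.

Call a step $k\le N_m$ a *success* if it draws the input $x$ of this plane when $r\ge r'$, or its input $x'$ when $r<r'$. Given the past, a success has probability $\pi_m$. The number of successes is therefore binomial, and by Chebyshev's inequality it is below $\pi_mN_m/2$ with probability at most $4/(\pi_mN_m)$. These probabilities are summable.

By Lemma 3.4 and (3.9), each success multiplies $L$ by at least $1+\alpha_{N_m}^3/24576$. By the Borel–Cantelli lemma, almost surely the value $L^{(m)}$ reached at time $N_m$ satisfies
$$L^{(m)}\ge2^{-m}\exp\big(c\,2^{-m}N_m\alpha_{N_m}^3\big)\tag{3.14}$$
for all large $m$. At that time,
$$R(w^{N_m})\ge\pi_m\Big(\frac{r^2}4+\frac{r'^2}{16}\Big)\ge\frac{\pi_m\varepsilon_m^2}{288}\big(L^{(m)}\big)^2.\tag{3.15}$$
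If $k\alpha_k^3/\log k$ is unbounded, choose $N_m$ with $N_m\alpha_{N_m}^3\ge4^m\log N_m$. Then $\alpha_{N_m}^2\ge1/N_m$, so $R(w^{N_m})$ is at least a constant times $8^{-m}N_m^{c2^{m+1}-1}$, which tends to infinity. Fatou's lemma gives $R_{N_m}\to\infty$ as well. □

**Theorem 3.7**
Suppose that $\sum\alpha_k=\infty$. The following are equivalent.

1. $\alpha_k=O(k^{-1/3})$.
2. For every exact data law, $w^N$ converges in mean square.
3. For every data law, $R_N\to0$.

*Proof*
Let $P$ be the orthogonal projection onto $\ker A$. For each $v$, we have $\Pi_{N,k}v\to Pv$ as $\tau_N-\tau_k\to\infty$. Under (1), we use Lemma 3.1 with $\kappa=\sup_N\kappa_N<\infty$.

(1)⇒(2). Here $\sigma=0$ and $d_k=0$. The preceding proof gives $R_{k-1}\le C\tau_k^{-1/4}$. Inserting this in (3.12) and using (3.13) gives $R_{k-1}\le C\tau_k^{-5/8}$. Hence
$$\sum_k\alpha_k^2R_{k-1}\le C\sum_k\alpha_k\tau_k^{-9/8}<\infty.$$
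Since $\Gamma_N$ is bounded, (3.11) shows that $\mathbb E\|v_k\|^2$ is bounded. By (3.2),
$$\sup_{N\ge k}\mathbb E\|v_N-\Pi_{N,k}v_k\|^2\le G(\tau_k)\big(G(\tau_k)-1\big)\mathbb E\|v_k\|^2+C\sum_{l>k}\alpha_l^2R_{l-1},$$
and this tends to $0$ as $k\to\infty$. For fixed $k$, $\Pi_{N,k}v_k\to Pv_k$ in mean square. So $(v_N)$ is a Cauchy sequence in mean square.

(1)⇒(3). By (3.12), (3.13) and the argument following them, it suffices to prove $A^{1/2}\mathbb Ev_N\to0$. We have
$$\mathbb Ev_N=\Phi_{N,0}v_0+\sum_{k\le N}\alpha_k^2\Phi_{N,k}d_k,$$
and Lemma 3.2 disposes of the first term. The vectors $d_k$ converge to $d=\mathbb E[\nu y_1]$, so the numbers
$$\theta_{N,k}=(1+\tau_N-\tau_k)^{1/2}\|A^{1/2}\Phi_{N,k}d_k\|$$
are bounded.

We claim that $\theta_{N,k}\to0$ when both $\tau_k$ and $\tau_N-\tau_k$ tend to infinity. Let $m$ be the first index with $\tau_m\ge(\tau_k+\tau_N)/2$. By (3.2),
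$$\Phi_{m,k}d_k=\Pi_{m,k}d+o(1)=Pd+o(1).$$
Every $M_l$ fixes $\ker A$ pointwise, so $A^{1/2}\Phi_{N,m}Pd=0$. Applying (3.4) to $\Phi_{N,m}$ proves the claim.

For $0<t<1$, define $k(t)$ by $\tau_{k(t)-1}<t\tau_N\le\tau_{k(t)}$. Dominated convergence gives
$$\sum_{k\le N}\frac{\alpha_k^2\,\theta_{N,k}}{(1+\tau_N-\tau_k)^{1/2}}\le\sqrt\kappa\int_0^1\frac{\theta_{N,k(t)}}{\sqrt{t(1-t)}}\,dt\to0.$$

(2)⇒(1). If $k\alpha_k^3$ is unbounded, use the exact law constructed for Theorem 3.6, with $N_m\alpha_{N_m}^3\ge4^m$. By (3.14) and (3.9), $\|v_{N_m}\|\to\infty$ almost surely. So (2) fails.

(3)⇒(1). If $k\alpha_k^3$ is unbounded, choose $N_m$ with $N_m\alpha_{N_m}^3\ge16^m$, and put $w^*=w^0$. In the $m$th plane place the inputs
$$\tfrac12(1,1),\qquad\tfrac14(1,1),\qquad(\delta,0),\qquad\text{where }\delta^2=(1+\tau_{N_m})^{-1}.$$
Give each the probability $\pi=2^{-m}/3$, and let $\nu=-1,2,0$ on them, respectively. Then $\mathbb E[\nu\xi]=0$.

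Write the component of $\mathbb Ev_k$ in this plane as $(-a,b)$, and now put $r=b-a$ and $L=a+b=r+2a$. By (2.1), a step with rate $\alpha$ has the increments
$$\Delta a=\pi\alpha\Big(\frac5{16}r-\delta^2a\Big),\qquad\Delta b=-\pi\alpha\Big(\frac5{16}-\frac{17\alpha}{256}\Big)r+\frac{3\pi\alpha^2}{32}.$$
Initially $a=r=0$, and these increments preserve $a,r\ge0$. Thus
$$\Delta L\ge-\tfrac12\pi\alpha\delta^2L+\tfrac3{32}\pi\alpha^2.$$
For $N=N_m$ we have $\prod_{k\le N}(1-\pi\alpha_k\delta^2/2)\ge\frac12$. Hence $L\ge\frac3{64}\pi\alpha_N\tau_N$ at time $N$. Since $\tau_N\ge N\alpha_N\ge1$, Jensen's inequality gives
$$R_N\ge\pi\Big(\frac{r^2}4+\delta^2a^2\Big)\ge\frac{\pi\delta^2L^2}8\ge c\,\pi^3N\alpha_N^3\ge\frac{c\,2^m}{27}.$$
So (3) fails. □

**Remark 3.8**
For $\alpha_k=\alpha_1k^{-\gamma}$ the transition is abrupt. If $\frac13\le\gamma<1$, split the sum in (3.12) at $k=N/2$. This gives
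$$R_N=O\big(N^{-\min\{\gamma,1-\gamma\}}\log N\big)$$
for every linear model, which is the order of the bound in [5] for ordinary gradient descent.

If $0\le\gamma<\frac13$, run the construction of Theorem 3.6 with $N_m=2^m$ and $\pi_m$ proportional to $m^{-2}$, and count the successes up to time $N_m/2$. Since $L$ is nondecreasing until time $N_m$, the estimate (3.15) applies throughout $[N_m/2,N_m]$. Almost surely, for all large $N$,
$$R(w^N)\ge\exp\big(cN^{1-3\gamma}/\log^2N\big).$$

## 4. An example with two layers

The experiments in [2] use $S=3$ hidden neurons in the network
$$O(\xi)=\sum_{i=1}^Sc_if(\langle w_i,\xi\rangle),\qquad f(t)=\frac1{1+e^{-t}},\qquad\xi\in\mathcal H.$$
We sweep the output layer first, in the order $c_1,\dots,c_S,w_1,\dots,w_S$.

**Proposition 4.1**
Let $S\ge1$ and $T\in\{1,2\}$, and take any constant rate $0<\alpha\le1/S$. There are two samples and a weight $w^*$ fitting both exactly, with the following properties.

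1. For HBP, the derivative of $w^0\mapsto w^N$ at $w^*$ has norm at most $1$ for all $N$.
2. For HPORBP, the derivative at $w^*$ of the two outputs after $N$ epochs, with respect to $w^0$, grows exponentially in $N$.

*Proof*
Let $w^*$ be given by $c_i=1$ and $w_i=2h$. For $0<t\le2$, it fits the sample $(th/2,\,Sf(t))$. The gradient of the output on this sample is
$$x(t)=f(t)\big(1,\dots,1,s(t)h,\dots,s(t)h\big),\qquad s(t)=\frac t{2(1+e^t)}.$$
Since $\alpha\|x(t)\|^2\le2$, we have $\|I-\alpha\,x(t)\otimes x(t)\|\le1$. This proves (1).

Put $q=1-\alpha f^2$, $\tilde q=1-\alpha s^2f^2$ and $\chi=\sum_{i=0}^{S-1}\tilde q^{\,i}\big/\sum_{i=1}^Sq^{-i}$. Let subscripts denote values at two points $t_1,t_2$. By (2.1),
$$m_{jk}:=\langle x_j,u_\alpha(x_k)\rangle=f_jf_k\Big(\sum_{i=0}^{S-1}q_k^i\Big)(1+s_js_k\chi_k)>0.$$
So $\det(m_{jk})$ has the sign of $(s_1-s_2)(s_1\chi_1-s_2\chi_2)$.

Since $s(0)<s(2)<s(1)$, we can take $t_1=2$ and $t_2\in(0,1)$ with $s_1=s_2$. For fixed $s$, $\chi$ is strictly decreasing in $f$, so $\chi_1<\chi_2$. As $s'(2)<0$, lowering $t_1$ slightly gives $s_1>s_2$ while keeping $s_1\chi_1<s_2\chi_2$. The determinant is then negative, and we can choose $\theta$ with
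$$m_{11}/m_{21}<\theta<m_{12}/m_{22}.$$

For a perturbation $v$, let $r_1=\langle v,x_1\rangle$ and $r_2=-\langle v,x_2\rangle$. By Remark 2.4, the derivative of sweep $k$ multiplies $r_k$ by $1-\alpha m_{kk}=(q_k\tilde q_k)^S>0$ and adds $\alpha m_{jk}r_k$ to the other coordinate $r_j$. It therefore preserves the quadrant $r_1,r_2\ge0$.

The two sweeps increase $r_1+\theta r_2$ by $\alpha(\theta m_{21}-m_{11})r_1$ and $\alpha(m_{12}-\theta m_{22})r_2$, respectively, and both coefficients are positive. On the quadrant, each epoch thus multiplies $r_1+\theta r_2$ by at least a fixed factor greater than $1$. Since $x_1,x_2$ are linearly independent, some $v$ has $r_1=r_2=1$. This proves (2). □

## 5. Conclusions

The stability advantage of overrelaxation observed in [2] does not hold in general. Sequential updates can reverse the orientation of nearly parallel samples, and a single law of functional data can contain such pairs at every scale. For a linear neuron we found the exact decay of the rates needed to compensate. It is $(\log k/k)^{1/3}$ for prediction in linear models, and $k^{-1/3}$ for uniform stability, convergence of the weights and misspecified models.

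For nonlinear networks our results concern the linearization at zero-error weights. Their global thresholds remain open, as does the optimal dependence on $p$ in Theorem 3.5.
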